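\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,framed,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{innerthm}{Theorem}
\newenvironment{restated}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\sco}{\mathsf{sco}}
\newcommand{\sr}{\mathsf{sr}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Reductions Beyond Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
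A classification task is often solved by minimizing a convex surrogate loss and converting the minimizer into a classifier. We ask which tasks can be solved this way with a bounded number of parameters. For \emph{exact} reductions, Chornomaz, Moran, and Waknine (STOC 2025) showed that these are essentially the classes of bounded sign-rank. They asked whether, for general reductions too, the number of parameters must grow with the sign-rank.

We show that it need not, and that the gap is nearly as large as possible. There are classes on $N$ points that reduce to stochastic convex optimization (SCO) in the plane, although every representation by half-spaces, even a randomized and approximate one, has dimension $\Omega(N^{1/3})$. With $O(1/\epsilon^2)$ convex parameters, the lower bound becomes $\Omega(N^{1-\epsilon})$.

We then give a sufficient and a necessary condition for bounded SCO dimension, both independent of the size of the domain. Every semialgebraic class, including every class of bounded approximate sign-rank and every fixed ReLU architecture, reduces to SCO in bounded dimension. This holds even for proper agnostic learning. In the other direction, bounded SCO dimension forces large monochromatic rectangles under every product distribution. Our main tool is a composition theorem that merges an adaptive sequence of convex programs into a single one without adding parameters.
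\end{abstract}

\section{Introduction}
Much of machine learning proceeds by translation: a task that we cannot solve directly is rewritten as one that we can. Two targets are especially common. Kernel methods map the data into Euclidean space so that every concept becomes a half-space. Surrogate-loss methods attach a convex function to every labeled example and minimize the average. In both cases a basic measure of cost is the number of real parameters in the new problem.

For half-spaces this number is the \emph{sign-rank}, or dimension complexity, which has a long history in learning and complexity theory \cite{BES,Forster,AMY,KMS,HHPTZ}. Chornomaz, Moran, and Waknine \cite{CMW} introduced its analogue for stochastic convex optimization, the \emph{SCO dimension}, and placed it between the VC dimension and the sign-rank. They also proved that half-spaces are complete for exact reductions, in which realizable data always has a solution of zero surrogate loss. For general reductions they left open whether the SCO dimension can be much smaller than the sign-rank, and whether it must at least tend to infinity with it.

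Subsequent work has clarified the neighboring notions. Bindua, Hatami, Karimi, and Robere \cite{BHKR} proved that small \emph{approximate} sign-rank forces large monochromatic rectangles. Bun and Juvekar \cite{BJ} separated approximate from exact sign-rank exponentially. Learnability by statistical queries, or by gradient descent, is now known not to imply polynomial sign-rank \cite{Patel,SGD}. These results do not determine what a bounded number of convex parameters can do.

In this paper we answer both questions. Bounded approximate sign-rank implies bounded SCO dimension, and the converse fails: the SCO dimension can be constant while the sign-rank, and its approximate and randomized variants, are almost linear in the size of the domain. We also identify a weak form of the completeness of half-spaces that does hold for all convex reductions.

\paragraph{Organization.} Section~\ref{sec:results} states the results and Section~\ref{sec:overview} explains the ideas behind them. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:prelim} lists the standard facts we use. The proofs occupy the remaining sections.

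\section{Main results}\label{sec:results}
Unless stated otherwise, $X$ is a finite domain, $C\subseteq\{\pm1\}^X$ is a concept class, and $Z=X\times\{\pm1\}$. For a distribution $D$ on $Z$ we write $\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. The \emph{excess error} of $h$ is $\err_D(h)-\min_{c\in C}\err_D(c)$, and $D$ is \emph{realizable} if this minimum is zero.

\subsection{Reductions and representations}
Both definitions below are from \cite{CMW}, specialized to our setting.

\begin{framed}
\begin{definition}[Reductions to SCO]
An \emph{$(\alpha,\beta)$-reduction} from $C$ to SCO in $\R^d$, where $\alpha>0$, consists of a convex set $W\subseteq\R^d$, a convex loss $\ell_z:W\to[0,\infty)$ for each $z\in Z$, and a hypothesis $h_w\in\{\pm1\}^X$ for each $w\in W$. Writing $L_D=\Ex_{z\sim D}\ell_z$, we require for every realizable $D$ that
\[
L_D(w)\le\inf_W L_D+\alpha\quad\Longrightarrow\quad h_w\text{ has excess error at most }\beta\text{ on }D.
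\]
The reduction is \emph{agnostic} if this holds for all $D$, and \emph{proper} if every $h_w$ lies in $C$. Let $\sco_\beta(C)$ be the least $d$ admitting an $(\alpha,\beta)$-reduction for some $\alpha>0$. The \emph{SCO dimension} is $\sco(C)=\min_{\beta<1/2}\sco_\beta(C)$.
\end{definition}
\end{framed}

\begin{definition}[Sign-ranks]
For $\delta\in[0,1)$ and $\gamma\in[0,1/2)$, let $\sr_{\delta,\gamma}(C)$ be the least $d\ge1$ for which there is a random map $\varphi:X\to\R^d$ with the following property. For every realizable $D$, with probability at least $1-\delta$, some classifier $x\mapsto\sign\ip{\omega}{\varphi(x)}$ has error at most $\gamma$ on $D$. Requiring $\varphi$ to be deterministic gives the \emph{approximate sign-rank} $\sr_\gamma(C)$. The \emph{sign-rank} is $\sr(C)=\sr_0(C)$.
\end{definition}

Thus $\sr_{\delta,\gamma}\le\sr_\gamma\le\sr$, and a lower bound on the first applies to all three.

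\subsection{Convex reductions versus half-spaces}
Two convex parameters can already replace polynomially many linear features.

\begin{framed}
\begin{theorem}[A separation in the plane]\label{t:plane}
Fix $\delta<1$ and $\gamma<1/2$. For infinitely many $N$ there is a class $C$ of at most $N$ concepts on $N$ points such that
\[
\sco_\beta(C)\le2\ \text{ for every }\beta>0,\qquad \sr_{\delta,\gamma}(C)=\Omega_{\delta,\gamma}(N^{1/3}).
\]
\end{theorem}
\end{framed}

The reduction minimizes the ordinary exponential loss over lines in the plane, and then rounds the minimizer. The class is a random perturbation of a point--line configuration. Such classes were used by Hatami, Hatami, Pires, Tao, and Zhao \cite{HHPTZ} to separate sign-rank from its known lower-bound methods; the reduction is the new part. Dimension two is the smallest in which a separation can occur (Example~\ref{ex:tight}).

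\begin{framed}
\begin{theorem}[A nearly maximal separation]\label{t:max}
Fix $\delta<1$, $\gamma<1/2$, and an integer $k\ge3$. For infinitely many $N$ there is a class $C$ of at most $N$ concepts on $N$ points such that
\[
\sco_\beta(C)\le12k^2\ \text{ for every }\beta>0,\qquad \sr_{\delta,\gamma}(C)=\Omega_{k,\delta,\gamma}(N^{1-2/k}).
\]
\end{theorem}
\end{framed}

Every class on $N$ points has sign-rank at most $N$. So a constant bound on the SCO dimension gives almost no information about the sign-rank, whereas an exact reduction in $\R^d$ gives sign-rank at most $d+1$ \cite[Theorem~3]{CMW}. Together with Example~\ref{ex:tight}, the theorem shows that the largest sign-rank of an $N\times N$ class of SCO dimension $d$ lies between $N^{1-O(1/\sqrt d)}$ and $O_d(N^{1-1/d})$.

\subsection{Which classes reduce to convex optimization?}
For $\varphi:X\to\R^d$, let $\mathcal B_k(\varphi)$ be the class of all Boolean combinations of $k$ affine half-spaces in the features $\varphi(x)$.

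\begin{framed}
\begin{theorem}[Semialgebraic classes reduce to SCO]\label{t:semi}
Let $C\subseteq\mathcal B_k(\varphi)$ with $\varphi:X\to\R^d$, and let $0<\beta\le1$. For some $\alpha>0$, the class $C$ has a proper agnostic $(\alpha,\beta)$-reduction to SCO in dimension $(2k/\beta)^{2^{O(d)}}$.
\end{theorem}
\end{framed}

The bound does not depend on $|X|$, on margins, or on the bit-length of the features. Taking monomials as features covers all classes defined by boundedly many polynomial inequalities of bounded degree in a bounded number of variables.

\begin{cor}\label{c:approx}
If $\sr_\gamma(C)\le d$ for some $\gamma<1/2$, then $\sco_\beta(C)$ is bounded in terms of $d$, $\gamma$, and $\beta$ alone, for every $\beta>0$.
\end{cor}

By Theorem~\ref{t:plane}, a general convex reduction cannot be turned into a representation by half-spaces. It can, however, be turned into a family of half-spaces that never reject a correct label and often reject a wrong one.

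\begin{framed}
\begin{theorem}[What remains of completeness]\label{t:nec}
Suppose that $\sco(C)\le d$, and let $\mu$ be a distribution on $X$.
\begin{enumerate}
\item There are a map $G:Z\to\R^{d+1}$ and vectors $\omega_c\in\R^{d+1}$ such that, for every $c\in C$,
\[
\ip{\omega_c}{G(x,c(x))}>0\ \text{ for all }x,\qquad
\Pr_{x\sim\mu}\big[\ip{\omega_c}{G(x,-c(x))}<0\big]\ge\frac1{d+1}.
\]
\item For every distribution $\nu$ on $C$ there are $S\subseteq X$ and $C'\subseteq C$ such that $c(x)$ is constant on $C'\times S$ and $\mu(S),\nu(C')\ge\eta_d$. Here $\eta_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}
\end{framed}

The second part extends the rectangle theorems for sign-rank \cite{APPRS} and approximate sign-rank \cite{BHKR} to all convex reductions of total classes, with worse constants. In summary,
\[
\text{bounded approximate sign-rank}\ \Longrightarrow\ \text{bounded SCO dimension}\ \Longrightarrow\ \text{large rectangles},
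\]
and the first implication cannot be reversed.

\paragraph{Limitations and open questions.} We do not obtain a characterization of bounded SCO dimension. In particular, we do not know whether the second implication can be reversed for total classes. The true exponent between $1-O(1/\sqrt d)$ and $1-1/d$ is also open. As in \cite{CMW}, we count only parameters: the accuracy $\alpha$ depends on the class, and we make no claim about running time. Finally, our lower bounds use counting. They say nothing about whether parities have superpolynomial approximate sign-rank, a question discussed in \cite{BHKR,Wun}.

\subsection{A composition theorem for convex programs}
The reductions in Theorems~\ref{t:max} and~\ref{t:semi} solve several convex programs in turn, each depending on the earlier solutions.

\begin{definition}[Staged programs]
A \emph{staged program} consists of compact full-dimensional boxes $W_1,\dots,W_n$ and, for each $z\in Z$ and $i\le n$, a continuous function $f_i(z;w_1,\dots,w_i)$ on $W_1\times\dots\times W_i$ that is convex in $w_i$. Its \emph{dimension} is $\sum_i\dim W_i$. A point $w\in W_1\times\dots\times W_n$ is a \emph{run on $D$} if, for every $i$, the point $w_i$ minimizes $\Ex_{z\sim D}f_i(z;w_1,\dots,w_{i-1},\cdot)$ over $W_i$.
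\end{definition}

The dependence on the earlier stages need not be convex.

\begin{framed}
\begin{theorem}[Composition]\label{t:comp}
Consider a staged program of dimension $d$. Suppose that for every $w$ there is a hypothesis with excess error less than $\beta$ on all realizable distributions on which $w$ is a run. Then $\sco_\beta(C)\le d$. If the assumption holds for all distributions, with hypotheses from $C$, then the reduction can be taken agnostic and proper.
\end{theorem}
\end{framed}

Staged programs resemble the conditionally elicitable statistics of Emmer, Kratz, and Tasche \cite{EKT}. The theorem says that conditioning costs no dimensions when the final decision tolerates small errors.

\section{Proof overview}\label{sec:overview}
The separations exploit incidences. Take a configuration with many point--hyperplane incidences, associate a concept with each hyperplane, and label each incidence by a coin flip. A representation by half-spaces must store all these bits in the coordinates of its vectors, and Warren's theorem shows that this needs large dimension. This counting argument is standard \cite{BES,AMY,HHPTZ,BHKR}.

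A convex reduction needs only to \emph{identify} the hyperplane, since its output map can then look up the labels. In the plane there is a dichotomy for the exponential loss: a near-minimizer either lies very close to the target line or classifies almost all the data with a margin. In higher dimension, the second moments of the positive examples determine the hyperplanes that contain them. If there are few such hyperplanes, a second stage tests them all. If there are many, the positive examples lie on a few points, which can be recovered directly.

For Theorem~\ref{t:semi} we compute a partition of space in which each hyperplane crosses only a small part of the mass. Such partitions are classical \cite{YY}; the task is to find one by a bounded number of convex minimizations. The basic step is an approximate form of Forster's isotropic position \cite{Forster}, which is also used for hyperplane avoidance in \cite{BHKR}. We construct it one coordinate at a time, alternating $\ell_1$-regression with a robust choice of scale. This takes $2d$ stages, however ill-conditioned the data is.

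Theorem~\ref{t:comp} is proved by smoothing the stages and adding them with rapidly decreasing weights. The curvature of the earlier stages absorbs the non-convexity of the later ones. For Theorem~\ref{t:nec} we linearize the losses at one well-chosen point, a centerpoint for convex functions, which we obtain from the theorems of Helly and Kakutani.

\section{Examples}\label{sec:examples}
\begin{example}[Tightness of the separations]\label{ex:tight}
The SCO dimension is at least the VC dimension \cite[Theorem~1]{CMW}. By \cite{AMY}, classes of VC dimension one have sign-rank at most three, and $N\times N$ classes of VC dimension $d\ge2$ have sign-rank $O_d(N^{1-1/d})$. Hence the dimension two in Theorem~\ref{t:plane} cannot be lowered, and the dimension in Theorem~\ref{t:max} must be at least $k/2$.
\end{example}

\begin{example}[An infinite separation]
Let $C_1,C_2,\dots$ be the classes of Theorem~\ref{t:plane}, placed on disjoint domains. Regard their union as a partial class, with each concept undefined outside its own domain. This class has $\sr_{\delta,\gamma}=\infty$. Let $\ell^j_z$ be the losses of an $(\alpha_j,\beta)$-reduction for $C_j$ on $\R^2$, and give an example from the $j$th domain the loss $\ell^j_z(w)/\alpha_j+3|w_0-j|$. A realizable distribution lives on a single domain $j$. Every $1$-optimal pair $(w_0,w)$ then has $|w_0-j|\le1/3$, with $w$ being $\alpha_j$-optimal. So the union reduces to SCO in $\R^3$.
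\end{example}

\begin{example}[ReLU networks]
A ReLU network with $d$ inputs and $u$ units computes the sign of a piecewise affine function. This is a Boolean combination of at most $(u+1)2^u$ half-spaces. By Theorem~\ref{t:semi}, on any finite set of inputs, one convex program yields a network whose $0/1$ error is within $\beta$ of the best. Its dimension depends only on $d$, $u$, and $\beta$.
\end{example}

\begin{example}[Real and finite planes]
Indicators of lines on a finite subset of $\R^2$ have bounded SCO dimension, by Theorem~\ref{t:semi}. Indicators of lines in the projective plane of order $q$ do not, although both classes have VC dimension at most two. Indeed, the second singular value of the incidence matrix is $\sqrt q$. By the expander mixing lemma, every monochromatic rectangle has density $O(1/q)$, and Theorem~\ref{t:nec} applies.
\end{example}

\section{Preliminaries}\label{sec:prelim}
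We write $[m]=\{1,\dots,m\}$ and fix $\sign(0)=1$. A point is \emph{$\alpha$-optimal} for a function if its value is within $\alpha$ of the infimum. Besides Hoeffding's and Chernoff's inequalities, Helly's theorem, and the minimax theorem, we use the following facts.

\begin{itemize}
\item \emph{Sign patterns} \cite{Warren,GJ}. If $E\ge n$, then $E$ real polynomials of degree at most two in $n$ variables realize at most $(16eE/n)^n$ patterns in $\{-,0,+\}^E$.
\item \emph{Uniform convergence} \cite[Theorem~6.8]{SB}. For a distribution and a family of sets of VC dimension $d\ge1$, some sample of size $O(d/\epsilon^2)$ approximates the probability of every set within $\epsilon$.
\item \emph{Kakutani's theorem.} Let $P\subseteq\R^d$ be nonempty, compact, and convex. If $w\mapsto K(w)\subseteq P$ has a closed graph and nonempty convex values, then $w\in K(w)$ for some $w$.
\item \emph{Moreau envelopes} \cite{RW}. Let $\ell$ be continuous and convex on such a set $P$, and put $m(w)=\min_{v\in P}(\ell(v)+\lambda\|w-v\|^2)$. The minimizer $p(w)$ is unique and continuous in $w$. The function $m$ is convex on $\R^d$, with gradient $2\lambda(w-p(w))$. As $\lambda\to\infty$, it increases to $\ell$ uniformly on $P$.
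\end{itemize}

A \emph{mean stage} in a staged program has $f_i=\|w_i-\psi(z;w_1,\dots,w_{i-1})\|^2$, where $\psi$ is continuous and $W_i$ contains all its values. In a run on $D$ it returns $w_i=\Ex_{z\sim D}\psi(z;w_1,\dots,w_{i-1})$.

\section{Proof of the composition theorem}
\begin{restated}{\ref{t:comp}}
If every run of a $d$-dimensional staged program determines a hypothesis of excess error less than $\beta$, then there is an $(\alpha,\beta)$-reduction to SCO in $\R^d$ for some $\alpha>0$.
\end{restated}
\begin{proof}
Let $\mathcal P$ be the family of realizable distributions, or of all distributions in the agnostic case. It is a finite union of simplices, hence compact. Let $\mathcal H$ be the finite set of allowed hypotheses. Write $W_{\le i}=W_1\times\dots\times W_i$ and $W=W_{\le n}$.

\emph{Approximate runs suffice.} Call $w$ an \emph{$\eta$-run} on $D$ if each $w_i$ is $\eta$-optimal in its stage, given $w_1,\dots,w_{i-1}$. The minimum of a continuous function over a box is continuous in the remaining variables. So the set of pairs $(D,w)\in\mathcal P\times W$ such that $w$ is an $\eta$-run on $D$ is compact.

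For $h\in\mathcal H$, let $B_{h,\eta}$ be the set of points $w$ that are an $\eta$-run on some $D\in\mathcal P$ on which $h$ has excess error at least $\beta$. These sets are compact, and by compactness of $\mathcal P$ they decrease to $B_{h,0}$ as $\eta\downarrow0$. By assumption $\bigcap_hB_{h,0}=\emptyset$. Hence $\bigcap_hB_{h,\eta}=\emptyset$ for some $\eta>0$. Fix this $\eta$, and for each $w$ choose $h_w$ with $w\notin B_{h_w,\eta}$. It remains to find convex losses whose near-minimizers are $\eta$-runs.

\emph{Smoothing.} Let $\kappa$ be a smooth probability density supported in $W_{\le i}$. For small $\theta>0$ and $w\in W_{\le i}$ put
\[
g_i(z;w)=\int f_i\big(z;(1-\theta)w+\theta u\big)\,\kappa(u)\,du+\theta\|w_i\|^2 .
\]
A change of variables moves $w$ into the argument of $\kappa$, so $g_i$ extends to a smooth function on the whole space. On $W_{\le i}$, its Hessian in $w_i$ is at least $2\theta I$. Choose $\theta$ so that $|g_i-f_i|\le\eta/4$ for all $i$ and $z$. A point that is $\eta/2$-optimal in every smoothed stage is then an $\eta$-run.

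\emph{Merging.} We construct smooth functions $G_i(z;\cdot)$ with positive definite Hessian on $W_{\le i}$, and numbers $\alpha_i>0$. They will have the property that, for every $D$, each $\alpha_i$-optimal point of $\Ex_DG_i$ is $\eta/2$-optimal in the first $i$ smoothed stages.

Start with $G_1=g_1$ and $\alpha_1=\eta/2$. Given $G_{i-1}$, set $G_i=G_{i-1}+\epsilon g_i$. In the variables $((w_1,\dots,w_{i-1}),w_i)$ its Hessian is
\[
\begin{pmatrix}\nabla^2G_{i-1}+\epsilon A&\epsilon B\\ \epsilon B^{\mathsf T}&\epsilon M\end{pmatrix},
\]
where $A,B$ are bounded and $M\succeq2\theta I$. The Schur complement is $\nabla^2G_{i-1}+\epsilon(A-BM^{-1}B^{\mathsf T})$. By compactness and finiteness of $Z$, it is positive definite everywhere on $W_{\le i}$ for small $\epsilon$.

Require also that $2\epsilon\max|g_i|\le\alpha_{i-1}/2$, and let $\alpha_i=\min(\alpha_{i-1}/2,\epsilon\eta/2)$. The first $i-1$ blocks of an $\alpha_i$-optimal point are then $\alpha_{i-1}$-optimal for $\Ex_DG_{i-1}$. Varying only $w_i$ shows that $w_i$ is $\alpha_i/\epsilon$-optimal in the $i$th smoothed stage. This completes the induction.

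Take $\ell_z=G_n(z;\cdot)$, plus a constant that makes it nonnegative, and $\alpha=\alpha_n$.
\end{proof}

\section{Proofs of the separations}
\begin{lem}[Random labels]\label{l:count}
For $\delta<1$ and $\gamma<1/2$ there is $a>0$ with the following property. Let $|X|=N$, let $Q$ be a set with $N/2\le|Q|\le N$, and for each $q\in Q$ let $I_q\subseteq X$ have size $\Delta$. Then there are labelings $\sigma_q:I_q\to\{\pm1\}$ such that every class containing an extension of each $\sigma_q$ has $\sr_{\delta,\gamma}>a\Delta$.
\end{lem}
\begin{proof}
Take $a\le1/4$. We may assume that $d=\lfloor a\Delta\rfloor\ge1$. Put $E=|Q|\Delta$. For $\omega_q,\varphi(x)\in\R^d$, the $E$ expressions $\ip{\omega_q}{\varphi(x)}$ with $x\in I_q$ are quadratic polynomials in at most $2Nd\le4aE$ variables. They therefore realize at most $\exp(4a\ln(4e/a)E)$ sign patterns.

Choose the labelings uniformly and independently. Say that a pattern \emph{fits} $q$ if it disagrees with $\sigma_q$ on at most $\gamma\Delta$ points. For a fixed pattern these events are independent, and each has probability at most $\exp(-2(1/2-\gamma)^2\Delta)$. So the pattern fits at least $(1-\delta)|Q|$ indices with probability at most
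\[
2^{|Q|}\exp\big(-2(1/2-\gamma)^2(1-\delta)E\big).
\]
Since $|Q|=E/\Delta\le aE$, a union bound shows that, for small enough $a$, there are labelings for which no pattern fits this many indices.

Suppose that a class extending these labelings had a randomized representation in $\R^d$. Apply it to the uniform distribution on each $I_q$, labeled by $\sigma_q$. The expected number of indices that can be fitted is at least $(1-\delta)|Q|$. Some $\varphi$ attains this number, a contradiction.
\end{proof}

\subsection{The plane}
\begin{restated}{\ref{t:plane}}
There are classes on $N$ points with $\sco_\beta\le2$ for all $\beta>0$ and $\sr_{\delta,\gamma}=\Omega(N^{1/3})$.
\end{restated}
\begin{proof}
Let $m\ge2$, $X=[m]\times[2m^2]$, and $Q=[m]\times[m^2]$, so that $N=2m^3=2|Q|$. For $w=(u,v)\in\R^2$ and $x=(s,t)\in X$, put $f_w(x)=us+v-t$. For $q\in Q$, the line $I_q=\{x\in X:f_q(x)=0\}$ has exactly $m$ points. Let $c_q$ equal $\sign f_q$ off $I_q$, and equal the labeling $\sigma_q$ of Lemma~\ref{l:count} on $I_q$. Then $C=\{c_q\}$ has $\sr_{\delta,\gamma}(C)=\Omega(m)$.

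For the reduction, take $W=\R^2$ and
\[
\ell_{(x,y)}(w)=\exp(-\Lambda y f_w(x)),
\]
with $\Lambda$ and $\alpha\le1$ to be chosen. Use the norm $|(u,v)|=\max_{s\in[m]}|us+v|$, in which distinct points of $Q$ are at distance at least $1$. Put $\rho=1/(32m)$. If $|w-q'|\le\rho$ for some $q'\in Q$, let $h_w=c_{q'}$. Otherwise let $h_w=\sign f_w$.

Let $D$ be realized by $c_q$, and let $w$ be $\alpha$-optimal. Since $L_D(q)\le1$, we have $L_D(w)\le2$. We claim that, for $0<r\le1$,
\begin{equation}\label{eq:far}
|w-q|\ge r\quad\Longrightarrow\quad L_D(w)\le3e^{-\Lambda r/(8m)}+\alpha .
\end{equation}

Put $\tau=r/(2m)$. On $I_q$, the function $f_w=f_w-f_q$ is affine in $s$, and its largest absolute value is $|w-q|\ge r$. If $|f_w|<\tau$ at two points of $I_q$, its slope would be less than $2\tau$ in absolute value, giving $|f_w|<2m\tau=r$ on all of $I_q$. So there is $x_0\in I_q$ such that $|f_w|\ge\tau$ on $I_q\setminus\{x_0\}$.

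Let $y_0=c_q(x_0)$ and $w'=(w+q)/2+(0,y_0\tau/4)$. For $z=(x,y)$ with $y=c_q(x)$,
\[
\ell_z(w')=\sqrt{\ell_z(w)\,\ell_z(q)}\;e^{-\Lambda yy_0\tau/4}.
\]
There are three cases.
\begin{itemize}
\item If $x=x_0$, then $\ell_z(q)=1$ and the last factor is $e^{-\Lambda\tau/4}$.
\item If $x\notin I_q$, then $\ell_z(q)\le e^{-\Lambda}\le e^{-\Lambda\tau}$, because $f_q(x)$ is a nonzero integer.
\item If $x\in I_q\setminus\{x_0\}$, then $\ell_z(q)=1$, and $\ell_z(w)$ is either at most $e^{-\Lambda\tau}$ or at least $e^{\Lambda\tau}$. Either way $\sqrt{\ell_z(w)}\le e^{-\Lambda\tau/2}(1+\ell_z(w))$.
\end{itemize}
In every case $\ell_z(w')\le e^{-\Lambda\tau/4}(1+\ell_z(w))$. Hence $L_D(w')\le3e^{-\Lambda\tau/4}$, and \eqref{eq:far} follows from the $\alpha$-optimality of $w$.

We now bound the error of $h_w$. If $|w-q|\le\rho$, it is zero. If $w$ is farther than $\rho$ from all of $Q$, then \eqref{eq:far} with $r=\rho$ gives
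\[
\err_D(h_w)\le L_D(w)\le3e^{-\Lambda\rho/(8m)}+\alpha .
\]
Finally, suppose that $|w-q'|\le\rho$ with $q'\ne q$. Then $|w-q|\ge1/2$, so $L_D(w)\le3e^{-2\Lambda\rho}+\alpha$. Whenever $c_{q'}$ errs on $z=(x,y)$, we have $yf_{q'}(x)\le0$, so $yf_w(x)\le\rho$ and $\ell_z(w)\ge e^{-\Lambda\rho}$. Thus
\[
\err_D(h_w)\le3e^{-\Lambda\rho}+\alpha e^{\Lambda\rho}.
\]
Both bounds are at most $\beta$ if we first take $\Lambda$ large and then $\alpha$ small.
\end{proof}

\subsection{Higher dimension}
We need many incidences and no large complete bipartite subgraph. Constructions of this kind from random lattice points go back to Brass and Knauer \cite{BK}. We include a proof to obtain the parameters we need.

\begin{lem}\label{l:inc}
Let $k\ge3$, $d=4k$, and $s=4k+1$. For infinitely many $N$ there are $X,Q\subseteq\mathbb Z^d$, each of size $N$, such that
\begin{enumerate}
\item every $q\in Q$ is orthogonal to $\Omega_k(N^{1-2/k})$ points of $X$;
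\item fewer than $s$ points of $X$ are orthogonal to all of any $s$ distinct elements of $Q$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $M=2m+1$ be large and $N=M^k$. Draw the $N$ elements of each set independently and uniformly from $\{-m,\dots,m\}^d$. With probability $1-o(1)$ there are no repetitions.

A subspace of dimension at most $2k$ contains at most $M^{2k}$ points of this box. If $s$ vectors span such a subspace, then the span of some $2k$ of them contains the others. So the expected number of such $s$-tuples in each set is at most
\[
N^s\,2^s\,M^{-2k(s-2k)}=2^sM^{-k}=o(1).
\]
Thus, with probability $1-o(1)$, any $s$ elements of $X$, and any $s$ elements of $Q$, span more than $d/2$ dimensions. This gives the second property.

For the first, fix $q$ and draw $x',x''$ independently and uniformly from $\{0,\dots,m\}^d$. The number $\ip q{x'}$ takes at most $2dm^2+1$ values, so $\ip q{x'-x''}=0$ with probability at least $1/(2dm^2+1)$. Each value of $x'-x''$ has probability at most $(m+1)^{-d}\le2^dM^{-d}$. Hence a uniform point of the box is orthogonal to $q$ with probability $\Omega_k(M^{-2})$. The expected number of points of $X$ orthogonal to $q$ is therefore $\Omega_k(M^{k-2})$. Chernoff's inequality and a union bound over $Q$ finish the proof.
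\end{proof}

\begin{restated}{\ref{t:max}}
For $k\ge3$ there are classes on $N$ points with $\sco_\beta\le12k^2$ for all $\beta>0$ and $\sr_{\delta,\gamma}=\Omega(N^{1-2/k})$.
\end{restated}
\begin{proof}
Take $X,Q,d,s$ from Lemma~\ref{l:inc}. Choose sets $I_q\subseteq X\cap q^\perp$ of a common size $\Omega_k(N^{1-2/k})$. Let $c_q$ equal the labeling of Lemma~\ref{l:count} on $I_q$, and $-1$ elsewhere. This gives the lower bound.

We describe a program with two mean stages. Assign distinct reals $t_x$ to the points $x\in X$. Choose vectors $v_q\in\R^s$, any $s$ of which are linearly independent. Let $\kappa>0$ be small.

For a realizable $D$, write $\mu(x)=D(x,+1)$. The first stage computes
\[
\Sigma=\sum_x\mu(x)\,xx^{\mathsf T}\qquad\text{and}\qquad\sum_x\mu(x)\,t_x^j\quad(0\le j<s).
\]
Put $\rho_q=\max(0,\kappa-q^{\mathsf T}\Sigma q)$, which is continuous in $\Sigma$. The second stage computes the mean of $\sum_q\rho_q\mathbf 1[c_q(x)\ne y]\,v_q$, namely
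\[
u=\sum_{q\in Q}\rho_q\,\err_D(c_q)\,v_q .
\]
The dimension is $d(d+1)/2+2s=(2k+2)(4k+1)\le12k^2$.

We check the assumption of Theorem~\ref{t:comp}. Fix a point that is a run on some realizable distribution, and let $K=\{q:\rho_q>0\}$.

\emph{Case 1: $|K|<s$.} By linear independence, the run determines $\err_D(c_q)$ for every $q\in K$. If $c_q$ realizes $D$, then $q^{\mathsf T}\Sigma q=0$, so $q\in K$. Hence one of these errors is zero. That concept has zero error on every distribution with this run.

\emph{Case 2: $|K|\ge s$.} Fix $s$ elements of $K$, and let $T$ be the set of points of $X$ orthogonal to all of them. Then $|T|<s$. Since all vectors are integral, $\mu(X\setminus q^\perp)\le q^{\mathsf T}\Sigma q<\kappa$ for $q\in K$. So $\mu(X\setminus T)<s\kappa$ for every distribution with this run.

Let $\mu$ and $\mu'$ come from two such distributions. For $x\in T$, let $p_x$ be the Lagrange polynomial that equals $1$ at $t_x$ and vanishes at $t_{x'}$ for the other $x'\in T$. Its degree is less than $s$, so
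\[
\sum_{x'\in X}\big(\mu(x')-\mu'(x')\big)\,p_x(t_{x'})=0 .
\]
The terms in $T$ contribute $\mu(x)-\mu'(x)$. The others contribute at most $2s\kappa\max_{x'}|p_x(t_{x'})|$ in absolute value. There are finitely many possible sets $T$. Consequently $|\mu(x)-\mu'(x)|\le A\kappa$ for all $x\in X$, where $A$ does not depend on $\kappa$ or on the run.

Fix one such $\mu'$, and let $h(x)=+1$ exactly when $\mu'(x)>A\kappa$. Consider any realizable $D$ with this run. If $h(x)=+1$, then $\mu(x)>0$, so $D(x,-1)=0$. If $h(x)=-1$, then $\mu(x)\le2A\kappa$. Thus $\err_D(h)\le2A\kappa N$, which is less than $\beta$ for small $\kappa$.
\end{proof}

\section{Proofs for semialgebraic classes}
Put $\delta_0=1$ and $\delta_j=\delta_{j-1}^2/64$, so that $1/\delta_d=2^{2^{O(d)}}$. For an invertible $(d+1)\times(d+1)$ matrix $T$ and $x\in\R^d$, let
\[
u_T(x)=\frac{T(1,x)}{\|T(1,x)\|}\in\mathbb S^d .
\]
In the next lemma the stage functions are indexed by points $x\in\R^d$ rather than by labeled examples.

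\begin{lem}[Approximate isotropic position in $2d$ stages]\label{l:iso}
Let $\Omega\subseteq\R^d$ be compact and $K<\infty$. There is a staged program of dimension $O(d^2)$, with stage functions jointly continuous in $x$ and $w$, and a continuous map $w\mapsto T(w)$ into the invertible matrices, with the following property. If $\mu$ is a distribution on $\Omega$ with density at most $K$, and $w$ is a run on $\mu$, then
\[
\Ex_{x\sim\mu}\big|\ip a{u_{T(w)}(x)}\big|\ge\delta_d\|a\|\qquad\text{for all }a\in\R^{d+1}.
\]
\end{lem}
\begin{proof}
We construct affine functions $e_0=1,e_1,\dots,e_d$, where $e_j$ depends only on $x_1,\dots,x_j$ and has a positive coefficient on $x_j$. They are the coordinates of $T(1,x)$. Put $N_j=\|(e_0,\dots,e_j)\|\ge1$ and $U_j=(e_0,\dots,e_j)/N_j$. We maintain the inequality $\Ex|\ip a{U_j}|\ge\delta_j\|a\|$, which is trivial for $j=0$.

For the $j$th step, write $N=N_{j-1}$, $U=U_{j-1}$, $\delta=\delta_{j-1}$, and $\eta=\delta^2/16$. The step has two stages.
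\begin{enumerate}
\item Choose $p\in\R^j$ to minimize $\Ex[|g|/N]$, where $g(x)=x_j-\ip p{(1,x_1,\dots,x_{j-1})}$.
\item Choose $\lambda>0$ to minimize $\displaystyle\Ex\int_0^\lambda\Big(\frac{t^2g^2}{t^2g^2+N^2}-\eta\Big)dt$, and set $e_j=\lambda g$.
\end{enumerate}
The first objective is convex in $p$. The second is convex in $\lambda$, because its integrand is nondecreasing in $t\ge0$.

We must choose the boxes independently of $\mu$. Once the earlier boxes are fixed, $N$ is uniformly bounded on $\Omega$. Also, if an affine function $f$ has a coefficient vector of norm at least one, then $\mu\{|f|\le t\}\to0$ as $t\to0$, uniformly in $f$ and $\mu$. This follows from the boundedness of $\Omega$ and of the density. Hence the first objective tends to infinity with $\|p\|$, uniformly in $\mu$, and a fixed box contains all its global minimizers. On this box $g$ is bounded and has coefficient $1$ on $x_j$. So the derivative of the second objective tends uniformly to $-\eta$ as $\lambda\to0$, and to $1-\eta$ as $\lambda\to\infty$. A fixed compact interval in $(0,\infty)$ therefore contains all its minimizers.

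Since $g\ne0$ almost surely, the first-order conditions in a run read
\[
\Ex[\sign(g)\,U]=0,\qquad \Ex[S^2]=\eta,\qquad\text{where }S=e_j/N_j .
\]
We have $U_j=(U\sqrt{1-S^2},\,S)$ and $1-\sqrt{1-S^2}\le S^2\le|S|$. Let $(a,b)\in\R^j\times\R$ be a unit vector, and put $V=\ip{(a,b)}{U_j}$. The first-order conditions give
\[
\Ex|V|\ge\big|\Ex[\sign(g)V]\big|\ge|b|\Ex|S|-\|a\|\Ex S^2\ge\eta\,(|b|-\|a\|).
\]
The induction hypothesis gives
\[
\Ex|V|\ge(\delta-\eta)\|a\|-\sqrt\eta\,|b| .
\]
If $|b|\ge2\|a\|$, the first bound is at least $\eta/4=\delta_j$. Otherwise the second is at least $\frac7{16}\delta\|a\|\ge\delta/6\ge\delta_j$.
\end{proof}

\begin{restated}{\ref{t:semi}}
Every $C\subseteq\mathcal B_k(\varphi)$ with $\varphi:X\to\R^d$ has a proper agnostic reduction to SCO with excess error $\beta$, in dimension $(2k/\beta)^{2^{O(d)}}$.
\end{restated}
\begin{proof}
\emph{Smoothing the data.} Half-spaces cut out finitely many subsets of $\varphi(X)$. Represent each subset by an affine function that does not vanish on $\varphi(X)$. Choose a radius so small that none of these functions vanishes on any closed ball of that radius around a point of $\varphi(X)$. Let $\Omega$ be the union of these balls, and let $K_0$ be the inverse volume of one ball.

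Replace an example $(x,y)$ by $(x',y)$, where $x'$ is uniform in the ball around $\varphi(x)$. Each concept extends to a Boolean combination of $k$ half-spaces in $\R^d$, and its error is unchanged. The marginal $\mu$ of $x'$ has density at most $K_0$. The stage function of an example will be an average over its ball.

\emph{The program.} Put $\epsilon=\beta/3$ and $\delta=\delta_d$. Partition $\mathbb S^d$ into sets $S_1,\dots,S_n$ of diameter less than $\delta/2$ with null boundaries, where $n=2^{2^{O(d)}}$. Let $L=\lceil(2/\delta)\ln(2k/\epsilon)\rceil$ and $\zeta=\epsilon/(2kn^{L+1})$.

We grow an $n$-ary tree of cells of depth $L$, with root $\R^d$, level by level. At an internal cell $R$, run the program of Lemma~\ref{l:iso} for $K=K_0/\zeta$, with each stage function multiplied by $\mathbf 1[x'\in R]$. If $T$ is the resulting matrix, the children of $R$ are the sets $R\cap u_T^{-1}(S_i)$. A final mean stage records $\Pr[x'\in R,\ y=b]$ for each leaf $R$ and each label $b$.

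This is a staged program. Convexity is preserved because $R$ depends only on earlier stages. For continuity, note that each $u_T$ is a diffeomorphism onto an open hemisphere, so preimages of the boundaries of the $S_i$ are null. Thus, at any value of the parameters, the indicators $\mathbf 1[x'\in R]$ are locally constant in the parameters for almost every $x'$. Dominated convergence then applies to the averages over balls. The dimension is $O(d^2n^{L+1})=(2k/\beta)^{2^{O(d)}}$.

\emph{Little mass is crossed.} Consider a run, and a nonzero affine function $f$. Call a cell \emph{crossed} unless $f>0$ throughout it or $f<0$ throughout it.

Let $R$ be an internal cell with $\mu(R)\ge\zeta$. Lemma~\ref{l:iso} applies to $\mu$ conditioned on $R$. The function $f$ has the same sign as $\ip a{u_T}$ for some unit vector $a$. Since $|\ip a{u_T}|\le1$ has conditional mean at least $\delta$, it is at least $\delta/2$ with conditional probability at least $\delta/2$. A child containing such a point is not crossed. So the crossed children of $R$ have total mass at most $(1-\delta/2)\mu(R)$.

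Children of uncrossed cells are uncrossed, and there are at most $n^{L+1}$ cells of mass less than $\zeta$. Hence the crossed leaves have total mass at most
\begin{equation}\label{eq:cross}
(1-\delta/2)^L+n^{L+1}\zeta\le\epsilon/k .
\end{equation}

\emph{Conclusion.} Suppose that $D$ and $D'$ share a run. They then have the same leaves, with the same labeled masses. By \eqref{eq:cross}, each $c\in C$ is constant on every leaf, apart from leaves of total mass at most $\epsilon$. So $|\err_D(c)-\err_{D'}(c)|\le\epsilon$ for all $c\in C$. A best concept for one distribution with this run therefore has excess error at most $2\epsilon<\beta$ on all of them. Theorem~\ref{t:comp} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:approx}]
Let $\varphi:X\to\R^d$ witness $\sr_\gamma(C)\le d$, and fix $c\in C$. By the minimax theorem there is a distribution over $\omega\in\R^d$ under which each $x$ is misclassified with probability at most $\gamma$. The sets $\{\omega:\sign\ip\omega{\varphi(x)}\ne c(x)\}$, for $x\in X$, form a family of VC dimension $O(d)$. By uniform convergence, there are $k=O(d/(1-2\gamma)^2)$ vectors such that each $x$ is misclassified by fewer than half of them. So $c$ is a majority of $k$ half-spaces. Thus $C\subseteq\mathcal B_k(\varphi)$, and Theorem~\ref{t:semi} applies.
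\end{proof}

\section{Proof of the necessary condition}
\begin{restated}{\ref{t:nec}}
If $\sco(C)\le d$, then for every $\mu$ there is a map $G:Z\to\R^{d+1}$ under which each concept has a half-space accepting all its correct labels and rejecting a $1/(d+1)$ fraction of its wrong labels. Moreover, $C$ has large monochromatic rectangles.
\end{restated}
\begin{proof}
Fix an $(\alpha,\beta)$-reduction in $\R^d$ with $\beta<1/2$, and write $\mathrm{opt}(D)=\inf_WL_D$.

\emph{Regularizing the losses.} Since the losses are nonnegative, $D'\ge(1-\theta)D$ implies $\mathrm{opt}(D')\ge(1-\theta)\,\mathrm{opt}(D)$. So $\mathrm{opt}$ is lower semicontinuous on the simplex of distributions, and the sets $\{D:L_D(w)<\mathrm{opt}(D)+\alpha/2\}$ are open. They cover the simplex as $w$ ranges over the relative interior of $W$, because a convex function has the same infimum there as on $W$.

Take a finite subcover, and let $P$ be the convex hull of the corresponding points. The losses are continuous on $P$, and $\min_PL_D\le\mathrm{opt}(D)+\alpha/2$ for every $D$. Let $m_z$ be the Moreau envelope of $\ell_z|_P$, with minimizer $p_z(w)\in P$. Use a common $\lambda$ so large that $\ell_z-\alpha/2\le m_z\le\ell_z$ on $P$ for all $z$.

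If $w=\Ex_{z\sim D}p_z(w)$, then $w\in P$ and the gradient of $\Ex_Dm_z$ vanishes at $w$. Hence $L_D(w)\le\min_PL_D+\alpha/2$, so $w$ is $\alpha$-optimal. For realizable $D$ we conclude that
\begin{equation}\label{eq:fix}
w=\Ex_{z\sim D}p_z(w)\quad\Longrightarrow\quad\err_D(h_w)<1/2 .
\end{equation}

\emph{A centerpoint.} Put $\bar p_x=(p_{(x,+1)}+p_{(x,-1)})/2$, and for $w\in P$ let
\[
K(w)=\bigcap_{S\subseteq X:\ \mu(S)>d/(d+1)}\conv\{\bar p_x(w):x\in S\}.
\]
Any $d+1$ of these sets $S$ share a point, so $K(w)\ne\emptyset$ by Helly's theorem. The values of $K$ are convex and its graph is closed. By Kakutani's theorem there is a point $w\in K(w)$, which we now fix.

\emph{The first part.} Define
\[
G(x,y)=\big(p_{(x,y)}(w)-w,\ y\,h_w(x)\big)\in\R^{d+1}.
\]
Let $c\in C$. If the origin lay in $\conv\{G(x,c(x)):x\in X\}$, some distribution realized by $c$ would satisfy both $w=\Ex p_z(w)$ and $\err(h_w)=1/2$. This contradicts \eqref{eq:fix}. So there is $\omega_c$ with $\ip{\omega_c}{G(x,c(x))}>0$ for all $x$.

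Next, $G(x,+1)+G(x,-1)=(2(\bar p_x(w)-w),0)$. Let $S$ be the set of $x$ for which this vector has positive inner product with $\omega_c$. Then $w\notin\conv\{\bar p_x(w):x\in S\}$, and so $\mu(S)\le d/(d+1)$. For $x\notin S$,
\[
\ip{\omega_c}{G(x,-c(x))}\le-\ip{\omega_c}{G(x,c(x))}<0 .
\]

\emph{The second part.} Draw $x\sim\mu$ and a uniform label $y$. For each $c$, the set $Z_c=\{z:\ip{\omega_c}{G(z)}<0\}$ has probability at least $1/(2d+2)$, and it contains only examples that $c$ misclassifies.

As in the proof of Theorem~\ref{t:semi}, spread each $G(z)$ over a small ball, so that for each $c$ some affine function $f_c$ is negative on the balls of $Z_c$ and positive on all the other balls. By \eqref{eq:cross}, we can partition $\R^{d+1}$ into $n'$ cells, where $n'$ depends only on $d$, so that each $f_c$ crosses mass at most $1/(4d+4)$. Hence each $f_c$ is negative throughout some cell of mass at least $\eta_d=1/((4d+4)n')$.

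One such cell $R$ serves a set $C'$ of concepts with $\nu(C')\ge1/n'\ge\eta_d$. The examples whose balls meet $R$ have probability at least $\eta_d$, and they lie in $Z_c$ for all $c\in C'$. So for one of the two labels $y$, the set $S$ of points $x$ such that $(x,y)$ is one of these examples has $\mu(S)\ge\eta_d$. On $C'\times S$ we have $c(x)=-y$.
\end{proof}

\end{document}
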